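# Reading Off Juntas from Noisy Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arpe proved that $s$-low $d$-juntas on $n$ variables can be learned exactly from uniformly distributed examples under random attribute and classification noise. The sample size is polynomial in $\log(n/\delta)$, $2^d$, $\gamma_a^{-d}$, and $\gamma_b^{-1}$, where $\delta$ is the failure probability and $\gamma_a,\gamma_b$ measure how far the noise rates are from $1/2$. The running time is $n^s$ times a polynomial in these quantities and $n$.

We give a short proof whose only outside ingredient is Hoeffding's inequality. Each noisy example casts a signed vote for each entry of a small table of conditional averages of the target. Averaging the votes and rounding reproduces all these tables exactly, and both the relevant variables and the truth table can then be read off.

The same votes handle monotone juntas under product distributions. There they lower the dependence on $d$ in Arpe's report from $2^{O(d^2)}$ to $2^{O(d)}$ and allow arbitrary constant biases.

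**Keywords:** juntas, attribute noise, classification noise, exact learning, unbiased estimators

## 1 Introduction

A *$d$-junta* is a Boolean function of $n$ attributes that depends on at most $d$ of them. To learn it from clean examples, one finds these attributes and copies the truth table from the sample. Noise obstructs the second step: an example may now land in the wrong row of the table, and it may carry the wrong label. In this paper we show that a suitable weighting of the examples undoes both effects, and that it takes care of the first step as well.

In the noise-free setting, Mossel, O'Donnell, and Servedio [8] find relevant variables by searching for nonzero Fourier coefficients. Classification noise was introduced by Angluin and Laird [1], and attribute noise by Shackelford and Volper [9]. Bshouty, Jackson, and Tamon [4] adapted Fourier-based learning to both kinds of noise. Building on [4] and [8], Arpe [2, Theorem 4.11] proved that the *$s$-low* $d$-juntas, those in which every relevant variable occurs in a nonzero Fourier coefficient of order at most $s$, are exactly learnable from
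$$\mathrm{poly}(\log n,2^d,\log(1/\delta),\gamma_a^{-d},\gamma_b^{-1})$$
noisy examples in time $n^s\cdot\mathrm{poly}(n,2^d,\log(1/\delta),\gamma_a^{-d},\gamma_b^{-1})$. That work was later published jointly with Reischuk [3]. Our comparisons and theorem numbers refer to the report [2], whose proof is the simplest earlier one that we know.

The proof in [2] analyzes its two phases separately. Relevant variables are detected by a threshold test on empirical Fourier coefficients. The hypothesis is justified by the general learning theorem [4, Theorem 8]. Applying that theorem requires a lower bound on the *noisy distance* between concepts, which is derived from the spectrum of the noise operator, Parseval's identity, and a comparison of norms.

Our contribution is a proof in which one estimate does all the work. For a set $I$ of at most $d$ attributes, consider the table of averages of the target $f$ conditioned on the values of these attributes. A product formula turns a single noisy example into an unbiased estimate of any entry. The entries are multiples of $2^{-d}$, so rounding the sample means recovers all tables without error. What remains is deterministic: collect the variables on which the small tables depend, and output the table for those variables. The argument uses no noise operator, noisy distance, Fourier expansion, or earlier learning theorem. Fourier coefficients occur only because $s$-lowness is defined by them.

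The ingredients have precedents. Correcting frequencies for random flips of known rate goes back to Warner [11]. It was used in learning by Shackelford and Volper [9], and by Decatur and Gennaro [5], who simulate statistical queries that inspect few attributes. Our vote is an explicit instance of this correction. Its product form is known from randomized response, see Vinterbo [10] and Hehir [6]. The two-phase plan comes from [8] and [2], and the idea of rounding an estimate to its exact dyadic value is applied to Fourier coefficients in [8]. What we add is the observation that rounded tables serve both phases at once and make the analytic machinery unnecessary.

The identity behind the votes holds for each fixed input, so it is not tied to the uniform distribution. As a result, a few more lines give the second learning theorem of the report [2, Theorem 5.5], on monotone juntas under product distributions. We obtain it with $2^{O(d)}$ in place of $2^{O(d^2)}$, and without the requirement that the attribute rates lie in $[0.2764,0.7236]$.

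Section 2 fixes the model. Section 3 records two properties of the tables, and Section 4 proves the main theorem. Product distributions are treated in Section 5.

## 2 Preliminaries

We write bits as signs, so that a *concept* is a function $f:\{-1,+1\}^n\to\{-1,+1\}$. Let $[n]=\{1,\dots,n\}$ and $1\le s\le d\le n$. For $I\subseteq[n]$, let $x_I$ be the restriction of $x$ to $I$, and let $\chi_I(x)=\prod_{i\in I}x_i$. Until Section 5, the vector $x$ is uniformly distributed.

For a real-valued function $g$ on $\{-1,+1\}^I$, let $\mathrm{rel}(g)$ be the set of $i\in I$ such that flipping coordinate $i$ changes the value of $g$ at some point. A concept $f$ is a *$d$-junta* if $|\mathrm{rel}(f)|\le d$. It is *$s$-low* if every $i\in\mathrm{rel}(f)$ lies in a set $I$ with $|I|\le s$ and $\hat f(I):=\mathbb E[f(x)\chi_I(x)]\ne0$.

A *noisy example* is a pair $(z,y)$ with
$$z_i=a_ix_i\quad(i\in[n]),\qquad y=b\,f(x).$$
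Here $x,a_1,\dots,a_n,b$ are independent, the sign $a_i$ equals $-1$ with probability $p_i$, and the sign $b$ equals $-1$ with probability $\eta$. Different examples are independent. Put
$$\rho_i=\mathbb E[a_i]=1-2p_i,\qquad \rho_0=\mathbb E[b]=1-2\eta .$$
Throughout, the noise is *$(\gamma_a,\gamma_b)$-bounded*: $|\rho_i|\ge\gamma_a>0$ for all $i\in[n]$, and $|\rho_0|\ge\gamma_b>0$.

An algorithm *exactly learns* a class *with confidence $1-\delta$* if, for every target $f$ in the class, it outputs $f$ with probability at least $1-\delta$. The learner is given $d$, $s$, $\delta$, and the noise rates. The same is true in [2], where the rates enter the formula for the hypothesis. Running time counts arithmetic operations.

We use Hoeffding's inequality [7] in the following form. The average of $m$ independent copies of a random variable with values in $[-B,B]$ differs from its mean by less than $\varepsilon$, except with probability at most $\delta'$, provided that
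$$m\ \ge\ 2\,(B/\varepsilon)^2\ln(2/\delta').\tag{1}$$

## 3 Tables of Juntas—The Noise-Free Picture

**Definition 3.1** For $I\subseteq[n]$, the *table of $f$ on $I$* is the function
$$f_I(u)=\mathbb E[f(x)\mid x_I=u],\qquad u\in\{-1,+1\}^I .$$

For $R=\mathrm{rel}(f)$ we have $f(x)=f_R(x_R)$, so $f_R$ is the truth table that we want. The set $R$ can in turn be found from smaller tables.

**Lemma 3.2** *Let $f$ be an $s$-low $d$-junta.*

*(a) Every entry $f_I(u)$ is an integer multiple of $2^{-d}$.*

*(b) $\mathrm{rel}(f)=\bigcup_{1\le|I|\le s}\mathrm{rel}(f_I)$.*

*Proof.* The entry $f_I(u)$ is obtained by setting the variables in $\mathrm{rel}(f)\cap I$ according to $u$ and averaging $f$ over those in $\mathrm{rel}(f)\setminus I$. This is an average of $2^r$ signs with $r\le d$, which gives (a). The description also shows that $\mathrm{rel}(f_I)\subseteq\mathrm{rel}(f)$.

Conversely, let $i\in\mathrm{rel}(f)$, and choose $I\ni i$ with $|I|\le s$ and
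$$0\ne\hat f(I)=2^{-|I|}\sum_u f_I(u)\chi_I(u).$$
If $f_I$ did not depend on $u_i$, the terms of this sum would cancel in pairs. Hence $i\in\mathrm{rel}(f_I)$. □

## 4 Tables of Juntas—Recovery from Noisy Examples

### 4.1 Signed Votes

The *vote* of a noisy example $(z,y)$ for the entry $f_I(u)$ is
$$V_{I,u}=\frac{y}{\rho_0}\prod_{i\in I}\Bigl(1+\frac{u_iz_i}{\rho_i}\Bigr).$$
Without noise, an example votes only in its own row $u=z_I$. With noise, it also votes in the other rows, with positive and negative weights that cancel the errors on average.

**Lemma 4.1** *We have $|V_{I,u}|\le(2/\gamma_a)^{|I|}/\gamma_b$ and $\mathbb E[V_{I,u}]=f_I(u)$.*

*Proof.* The bound follows from $1+1/\gamma_a\le2/\gamma_a$. Given $x$, the variables $y/\rho_0$ and $z_i/\rho_i$, $i\in I$, are independent with means $f(x)$ and $x_i$. Therefore
$$\mathbb E[V_{I,u}\mid x]=f(x)\prod_{i\in I}(1+u_ix_i)=\begin{cases}2^{|I|}f(x)&\text{if }x_I=u,\\0&\text{otherwise.}\end{cases}\tag{2}$$
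The event $x_I=u$ has probability $2^{-|I|}$, so averaging over $x$ gives $f_I(u)$. □

### 4.2 Learning by Rounding

The tables on sets of size at most $d$ have at most
$$N=(2n+1)^d$$
entries in total, since an entry is specified by a list of at most $d$ literals. The algorithm `Vote-and-Round` works as follows.

1. Draw $m=\bigl\lceil 8\cdot16^d\,\gamma_a^{-2d}\gamma_b^{-2}\ln(2N/\delta)\bigr\rceil$ noisy examples. Let $T_I(u)$ denote the average of their votes $V_{I,u}$, rounded to the nearest multiple of $2^{-d}$. A table $T_I$ is computed only when it is needed below.
2. Compute $R=\bigcup_{1\le|I|\le s}\mathrm{rel}(T_I)$. Give up if $|R|>d$.
3. Output the hypothesis $x\mapsto T_R(x_R)$.

**Theorem 4.2** *Under $(\gamma_a,\gamma_b)$-bounded noise, `Vote-and-Round` exactly learns the $s$-low $d$-juntas with confidence $1-\delta$. It uses*
$$m=\mathrm{poly}(\log n,2^d,\log(1/\delta),\gamma_a^{-d},\gamma_b^{-1})$$
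*examples and runs in time $O(n^s\,d\,2^d\,m)$.*

*Proof.* By Lemma 4.1, we may apply (1) to each vote with $|I|\le d$, taking $B=(2/\gamma_a)^d/\gamma_b$, $\varepsilon=2^{-d-1}$, and $\delta'=\delta/N$. By the union bound, with probability at least $1-\delta$, each of the average votes differs from its entry $f_I(u)$ by less than $2^{-d-1}$. In that case Lemma 3.2 (a) gives
$$T_I=f_I\qquad\text{for all }I\text{ with }|I|\le d .$$
Then $R=\mathrm{rel}(f)$ by Lemma 3.2 (b), and the output $T_R=f_R$ is the truth table of $f$.

The algorithm computes at most $n^s+1$ tables, each in time $O(d\,2^dm)$. □

This completes the proof of the main theorem. Its two applications in [2, Corollary 4.12] follow.

**Corollary 4.3** *From $m$ noisy examples, with $m$ as above, one can exactly learn with confidence $1-\delta$*

*(a) all $d$-juntas in time $n^d\cdot\mathrm{poly}(n,\log(1/\delta),\gamma_a^{-d},\gamma_b^{-1})$;*

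*(b) the monotone $d$-juntas in time $O(n\,d\,2^dm)$.*

*Proof.* Lowness was used only to show that each $i\in\mathrm{rel}(f)$ is relevant to some $f_I$ with $|I|\le s$. For (a), take $s=d$ and $I=\mathrm{rel}(f)$. Only $O((en/d)^d)$ tables are computed, and the factor $d^{-d}$ absorbs the factors $2^{O(d)}$ in the running time.

For (b), take $s=1$ and $I=\{i\}$. Write $x^{i\to c}$ for $x$ with coordinate $i$ set to $c$. Since the attributes are independent,
$$f_{\{i\}}(1)-f_{\{i\}}(-1)=\mathbb E\bigl[f(x^{i\to1})-f(x^{i\to-1})\bigr].\tag{3}$$
By monotonicity, the expression in brackets is $0$ or $2$. It equals $2$ for some $x$ because $i$ is relevant. □

### 4.3 Two Variants

The following remarks are not needed for Theorem 4.2. They cover the more general noise allowed in [2] and the particular algorithm stated there.

**Correlated attribute noise.** Let the vector $a$ have any distribution, still independent of $(x,b)$, whose moments $\alpha_J=\mathbb E[\chi_J(a)]$ are known and satisfy $|\alpha_J|\ge\gamma_a^{|J|}$. This is condition (4) of [2]. Use the vote in its multiplied-out form,
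$$V_{I,u}=\frac{y}{\rho_0}\sum_{J\subseteq I}\frac{\chi_J(u)\chi_J(z)}{\alpha_J}.\tag{4}$$
It obeys the bound of Lemma 4.1. Its mean given $x$ is $f(x)\sum_{J\subseteq I}\chi_J(u)\chi_J(x)=f(x)\prod_{i\in I}(1+u_ix_i)$, as in (2). Thus Theorem 4.2 holds with the same $m$ and an extra factor $2^d$ in the running time.

**Arpe's algorithm.** The votes also certify `Learn-Noisy-Juntas` of [2]. By (4), its hypothesis at $x$ is the sign of the average of $V_{R,x_R}$ over a fresh sample. If $R=\mathrm{rel}(f)$, this vote has mean $f(x)=\pm1$. So (1) with $\varepsilon=1$ and $B=(2/\gamma_a)^d/\gamma_b$ shows that $\lceil2B^2\ln(2^{d+2}/\delta)\rceil$ examples make all signs correct with probability at least $1-\delta/2$.

For its first phase we recall the argument of [2]. The set $R$ is the union of those $I$, $1\le|I|\le s$, for which the sample average of $y\chi_I(z)$ has absolute value at least $t_I=2^{-d-1}\gamma_a^{|I|}\gamma_b$. This average has mean $\rho_0\alpha_I\hat f(I)$. The coefficient $\hat f(I)$ vanishes unless $I\subseteq\mathrm{rel}(f)$, and then it is a multiple of $2^{-d}$. Hence the mean is either zero or at least $2t_I$ in absolute value. By (1), a sample of size $\lceil8\cdot4^d\gamma_a^{-2s}\gamma_b^{-2}\ln(4n^s/\delta)\rceil$ gives $R=\mathrm{rel}(f)$ with probability at least $1-\delta/2$. (The report has $n$ instead of $n^s$ inside the logarithm. We use $n^s$ so that the union bound covers all tested sets, which costs at most a factor $s$.)

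## 5 Attributes from a Product Distribution

Now let $x$ be drawn from a product distribution $D$ in which every attribute takes each of its two values with probability at least $\gamma_c$, where $0<\gamma_c\le1/2$. As in [2, Section 5], the learner knows $D$. Tables are defined by conditional expectations under $D$. Their entries need no longer be dyadic, so we replace rounding by a threshold.

**Theorem 5.1** *Under $D$ and $(\gamma_a,\gamma_b)$-bounded noise, the monotone $d$-juntas are exactly learnable with confidence $1-\delta$ from*
$$m=\bigl\lceil2\,\gamma_c^{-4d}\gamma_a^{-2d}\gamma_b^{-2}\ln(2N/\delta)\bigr\rceil$$
*examples in time $O((n+d\,2^d)\,m)$.*

*Proof.* Identity (2) holds for each fixed $x$. Hence the rescaled vote
$$\frac{V_{I,u}}{2^{|I|}\,\mathbb P[x_I=u]}$$
has mean $f_I(u)$. For $|I|\le d$, its absolute value is at most $(\gamma_a\gamma_c)^{-d}/\gamma_b$. Let $A_I(u)$ be its sample average, and let $\varepsilon=\gamma_c^d$. By (1) and the union bound, with probability at least $1-\delta$ we have $|A_I(u)-f_I(u)|<\varepsilon$ for all $|I|\le d$ and all $u$. Assume that this is the case.

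Identity (3) remains valid under $D$. If $i$ is irrelevant, both sides are zero. If $i$ is relevant, the expression in brackets is nonnegative, and it equals $2$ on some assignment to the other relevant variables. That assignment has probability at least $\gamma_c^{d-1}$, so both sides are at least $2\gamma_c^{d-1}\ge4\varepsilon$. Therefore
$$R:=\{\,i\in[n] : A_{\{i\}}(1)-A_{\{i\}}(-1)\ge2\varepsilon\,\}=\mathrm{rel}(f).$$
The learner computes $R$, gives up if $|R|>d$, and otherwise outputs $x\mapsto\operatorname{sgn}A_R(x_R)$. This equals $f$ because $f_R(x_R)=f(x)\in\{-1,+1\}$ and $\varepsilon<1$. Only the $n$ singleton tables and the table on $R$ are computed, which gives the running time. □

For $\gamma_c=0.2764$ we have $\gamma_c^{-4d}=2^{O(d)}$, so Theorem 5.1 contains [2, Theorem 5.5] and improves its bounds.

## 6 Conclusion

When the noise rates are known, a sample of size logarithmic in $n$ determines every table of a $d$-junta on at most $d$ variables. This rests on one conditional expectation and one application of Hoeffding's inequality, and Arpe's theorem follows by inspecting the tables. Lowness serves only to limit how many tables have to be inspected.

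The votes depend on the exact noise rates, as does the hypothesis in [2]. Some information about the rates is indispensable, since the pairs $(f,\eta)$ and $(-f,1-\eta)$ produce the same distribution of examples. We leave open whether an equally short argument works when the learner knows only that all rates are bounded below $1/2$ by a given margin.
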